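\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\lb}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\gP}{\mathbf P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Uniqueness of the LASSO by counting]{A counting proof of the uniform generic uniqueness of the LASSO estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LASSO estimates a regression vector by minimizing an $\ell_1$-penalized sum of squares, and this minimization may have several solutions. A theorem of Chr\'etien and Darses states that, under a general position condition on the design matrix, the solution is almost surely unique for all values of the penalty and has no more non-zero components than there are observations. We prove this in a few lines: the condition forces the solution set to be finite, and a non-empty finite convex set is a point. The proof needs only ordinary derivatives and elementary linear algebra. It uses just one of the two inequalities in the original condition, and it applies to every observation vector.
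\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and main results}

Consider the linear model $y=X\beta+z$, with a design matrix $X\in\R^{n\times p}$, an unknown vector $\beta\in\R^p$ and a Gaussian noise $z\in\R^n$. Given $\lb>0$, the LASSO \cite{Tib96} estimates $\beta$ by solving
\begin{equation}\label{lasso}
\min_{b\in\R^p}\ \mathcal L(b),\qquad\text{where}\quad \mathcal L(b)=\frac12\|y-Xb\|_2^2+\lb\|b\|_1 .
\end{equation}
If $p>n$, then $\mathcal L$ is not strictly convex, and the solution need not be unique.

Chr\'etien and Darses introduced a General Position Condition which involves $X$ alone. Their main result \cite[Theorem 3.4]{CD} states that, under this condition, it holds almost surely that for all $\lb>0$ problem \eqref{lasso} has exactly one solution, with at most $n$ non-zero components. Their argument uses linear programming to select extreme solutions and expands $\mathcal L$ on the segment between two of them. It then studies the resulting equations in $(y,\lb)$ through the eigenvalues of a difference of projections.

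Uniqueness has also been studied under other hypotheses. Criteria for a given $y$ appear in \cite{OPT,ZYC}. Sufficient conditions on $X$ alone appear in \cite{RZH,Dos,Tib13}, and necessary and sufficient ones, in terms of faces of polyhedra, in \cite{ES,ST,EDA}. The simplest earlier proof that we know is that of R.~J.~Tibshirani \cite[Lemmas 1--3]{Tib13}. It assumes an affine form of general position, covers every $y$, and has four steps:
\begin{itemize}
\item[(a)] by strict convexity of the loss, all solutions $b$ have the same fit $Xb$;
\item[(b)] by (a) and the subdifferential optimality conditions, all supports lie in one ``equicorrelation set'', which carries one vector of signs;
\item[(c)] the columns in that set are linearly independent;
\item[(d)] the optimality equations on that set can therefore be solved for $b$.
\end{itemize}

This note proves the theorem of Chr\'etien and Darses, for every $y$, without steps (a) and (b). The purpose of those steps is to make all solutions satisfy the same linear system. But the solution set is convex, so it is enough that each solution satisfy one of \emph{finitely many} non-singular systems. We may therefore look at one solution at a time, and only on its own support, where $\mathcal L$ is smooth. On that support, independence of the columns follows from a single identity, \eqref{key} below. No strict convexity, subdifferential or equicorrelation set is needed, and no result is borrowed from the papers cited. The same shortcut works under Tibshirani's hypothesis (Remark \ref{tib}).

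Most of the ingredients are known. The plan of controlling the support of every solution before invoking convexity goes back to Rosset, Zhu and Hastie \cite[Appendix B]{RZH}. Formula \eqref{formula} is classical; see \cite{OPT,CD,DKFPC}. The relation between the residual and the signs that underlies \eqref{key} is used in \cite[proof of Theorem 1]{DKFPC}. Tibshirani notes that there is either one solution or infinitely many \cite[Lemma 1(i)]{Tib13}, and he counts sign patterns in order to bound the length of the LASSO path \cite[Lemma 6]{Tib13}. What we have not found in earlier work is the use of this count to prove uniqueness, and the direct derivation of independence from the condition of \cite{CD}.

\subsection{Plan of the paper}

Section \ref{opt} derives the one optimality equation that we need. Section \ref{uniq} states the assumption on $X$ and proves the theorem.

\subsection{Notations}

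The columns of $X$ are $X_1,\ldots,X_p$, and $A^t$ is the transpose of $A$. For $S\subset\{1,\ldots,p\}$, the matrix $X_S$ and the vector $b_S$ consist of the columns of $X$ and the components of $b$ with index in $S$. The support of $b$ is $\{j: b_j\neq0\}$, and $\sgn(b)\in\{-1,0,1\}^p$ is its vector of signs.

We call $X_S$ \emph{non-singular} if its columns are linearly independent. We write $V_S$ for their span and $\gP_{V_S}$ for the orthogonal projection onto $V_S$. For non-singular $X_S$, this projection equals $X_S(X_S^tX_S)^{-1}X_S^t$.

\section{Optimality conditions}\label{opt}

Fix $y\in\R^n$ and $\lb>0$. The function $\mathcal L$ is continuous and convex, and $\mathcal L(b)\ge\lb\|b\|_1$. Hence the solution set of \eqref{lasso} is non-empty and convex.

Let $b$ be a solution, with support $T$, and put
\[
\ep=\sgn(b),\qquad r=(y-Xb)/\lb .
\]
For $j\in T$, the partial derivative $\partial\mathcal L/\partial b_j$ exists at $b$ and equals $\lb(\ep_j-X_j^tr)$. It vanishes because $b$ is a minimizer, so
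\begin{equation}\label{stat}
X_j^tr=\ep_j\in\{-1,1\}\qquad\text{for all } j\in T.
\end{equation}

\section{Uniqueness of the LASSO estimator}\label{uniq}

\subsection{The General Position Condition}

We keep only the first of the two inequalities in \cite[Assumption 3.1]{CD}.\footnote{In \cite{CD} the supports are printed as subsets of $\{1,\ldots,n\}$. They index columns, so $\{1,\ldots,p\}$ is meant. With the printed range, the $1\times3$ matrix $X=(0,1,1)$ would be a counterexample to the theorem.}

\begin{ass}\label{gpc}
Whenever $S$ and $S'$ are distinct non-empty subsets of $\{1,\ldots,p\}$ with $X_S$ and $X_{S'}$ non-singular,
\begin{equation}\label{gp}
\ep_S^t(X_S^tX_S)^{-1}\ep_S\ \neq\ \ep_{S'}^t(X_{S'}^tX_{S'})^{-1}\ep_{S'}
\end{equation}
for every $\ep_S\in\{-1,1\}^{|S|}$ and every $\ep_{S'}\in\{-1,1\}^{|S'|}$.
\end{ass}

We make two comments on this assumption. Neither is used in the proof.

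First, the other inequality required in \cite{CD} is
\[
\ep_S^t(X_S^tX_S)^{-1}X_S^t\,d\ \neq\ \bigl|\ep_S^t(X_S^tX_S)^{-1}\ep_S\bigr|,
\qquad d=X_{S'}(X_{S'}^tX_{S'})^{-1}\ep_{S'} .
\]
Since $X_{S'}^td=\ep_{S'}$, it fails when $S\subset S'$ and the signs agree on $S$. As written, it thus excludes every matrix of rank at least two, so it is important not to rely on it.

Second, Assumption \ref{gpc} itself holds almost surely if $X$ has a density on $\R^{n\times p}$. Indeed, fix $S\neq S'$ of size at most $n$, fix the signs, and suppose by symmetry that some $j$ lies in $S'\setminus S$. The left side of \eqref{gp} does not involve $X_j$. The right side equals $\|d\|_2^2$, which is at least $\|X_j\|_2^{-2}$ because $X_j^td=\pm1$. Scaling $X_j$ towards zero shows that the two sides are different rational functions of $X$. They therefore agree only on a null set, and there are finitely many choices of supports and signs.

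\subsection{The uniqueness theorem}

\begin{lemm}\label{indep}
Under Assumption \ref{gpc}, if $b\neq0$ is a solution of \eqref{lasso} with support $T$, then $X_T$ is non-singular.
\end{lemm}

\begin{proof}
Call $S\subset T$ a \emph{basis} if $(X_j)_{j\in S}$ is a basis of $V_T$. For such an $S$, \eqref{stat} gives $\ep_S=X_S^tr$, whence
\begin{equation}\label{key}
\ep_S^t(X_S^tX_S)^{-1}\ep_S\ =\ r^tX_S(X_S^tX_S)^{-1}X_S^t\,r\ =\ r^t\,\gP_{V_T}\,r .
\end{equation}
The last term does not depend on $S$, so by \eqref{gp} there is only one basis. Every $j\in T$ belongs to a basis, because $X_j\neq0$ by \eqref{stat}, and a non-zero vector of a spanning family can be completed to a basis within that family. The only basis is therefore $T$ itself.
\end{proof}

\begin{theo}\label{main}
Under Assumption \ref{gpc}, for every $y\in\R^n$ and every $\lb>0$, problem \eqref{lasso} has exactly one solution. Its support has at most $\rank X\le n$ elements.
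\end{theo}

\begin{proof}
Let $b\neq0$ be a solution, with support $T$ and signs $\ep$. By Lemma \ref{indep}, we have $|T|\le\rank X$, and \eqref{stat} can be solved for $b_T$:
\begin{equation}\label{formula}
b_T=(X_T^tX_T)^{-1}\bigl(X_T^ty-\lb\,\ep_T\bigr).
\end{equation}
Thus every solution, zero or not, is determined by its vector of signs, and there are at most $3^p$ solutions. The solution set is non-empty, convex and finite, so it is a single point.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 3.4]{CD}: its hypothesis is weaker, and its conclusion holds with no exceptional set of observations.

\begin{rem}\label{tib}
The saving over \cite{Tib13} does not come from the difference in hypotheses. The hypothesis there is that no $\pm X_j$ lies in the affine hull of at most $n$ other columns, each taken with an arbitrary sign. In that case the conclusion of Lemma \ref{indep} follows from Tibshirani's computation for step (c), applied to $T$ in place of the equicorrelation set. Namely, if $S$ is a basis and $j\in T\setminus S$, write $\ep_jX_j=\sum_{i\in S}a_i\ep_iX_i$. Taking the scalar product with $r$ gives $\sum_{i\in S}a_i=1$, which is forbidden. Hence $S=T$, and the proof of Theorem \ref{main} applies unchanged.
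\end{rem}

\end{document}
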